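\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{Persuasion in a Forest with Two States and Two Actions:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian persuasion of receivers who are arranged in a rooted forest, each of whom sees the signals of his descendants. The state and the actions are binary, and the sender's utility is a monotone function of the set of adopters. Zabarnyi (2026) proved two main theorems about this model. For supermodular utilities, the optimal value has no FPTAS unless P=NP, even on disjoint chains of three receivers. For symmetric utilities, it can be computed in weakly polynomial time.

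We give short, self-contained proofs of both theorems. For hardness, the sender's utility is the squared number of adopters plus the value of a Boolean formula. The analysis consists of Markov's inequality and one small table, and it replaces a three-level lexicographic reduction. For tractability, we write down a linear program of polynomial size, with no need for duality or a separation oracle. Combined with the known hardness of approximating set splitting, our first construction also rules out a PTAS, unless P=NP, for quadratic monotone supermodular utilities on the same chains.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Someone who briefs an employee should expect the employee's supervisors to read the briefing too. Zabarnyi~\cite{Z} recently studied how this constraint affects the complexity of optimal disclosure. The purpose of this paper is to prove the two main theorems of~\cite{Z} by simpler arguments.

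\paragraph{A leading example.}
A vendor offers a product to a director, a manager, and an analyst. The manager reads the analyst's mail, and the director reads the mail of both. The product is good with probability $2/19$. The three adopt it when their beliefs that it is good reach $1/2$, $1/16$, and $1/3$, respectively, and the vendor earns the square of the number of adopters. We shall exhibit an optimal policy under which a bad product is sometimes adopted by just the director and the manager, and equally often by just the manager and the analyst. If the vendor approaches $k$ such firms and earns the square of the total number of adopters, she can exchange these two outcomes in any subset of the firms. This gives her $2^k$ optimal policies, and a small bonus suffices to make the choice among them hard.

\paragraph{The model.}
A sender commits to a random rule for sending signals about a binary state. The receivers are the nodes of a rooted forest, and a signal is seen by its addressee and by all of his ancestors. A receiver adopts when his posterior belief reaches his own threshold. The sender maximizes the expectation of a monotone function $u$ of the set $S$ of adopters, which she accesses through a value oracle.

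\paragraph{The focus.}
A forest without edges corresponds to private persuasion, in which both supermodular and symmetric utilities are tractable~\cite{AB,BB}. By~\cite{Z}, general forests make the first class hard and leave the second one tractable. The proofs in~\cite{Z}, which are the only earlier ones we know of, both pass through a linear program (LP) of exponential size. The hardness proof then forces the sender to optimize three objectives lexicographically, which requires a stability analysis of the optimal schemes. The algorithm relaxes the LP, proves the relaxation exact, and separates over its dual by dynamic programming. We show how to avoid this machinery.

\paragraph{Overview of results.}
All statements refer to the model above. Theorem~\ref{thm:hard} is~\cite[Theorem~7]{Z}: unless $P=NP$, the optimal value for monotone supermodular utilities has no fully polynomial-time approximation scheme (FPTAS), even on disjoint chains of three receivers. Theorem~\ref{thm:sym} is~\cite[Theorem~10 and Remark~11]{Z}: for monotone symmetric utilities on any forest, the optimal value and a succinct description of an optimal scheme can be found in weakly polynomial time. The two proofs are independent of each other. Beyond elementary probability, the first uses only the NP-hardness of satisfiability, and the second uses only the polynomial-time solvability of LPs.

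The hardness construction has two by-products for monotone supermodular utilities on the same chains. It gives an unconditional exponential lower bound on the oracle queries of deterministic algorithms that achieve inverse-quadratic relative error (Remark~\ref{rem:oracle}). Together with a theorem of Guruswami~\cite{G}, it rules out a PTAS unless $P=NP$, even when $u$ is an explicit quadratic polynomial (Proposition~\ref{pro:ptas}).

\paragraph{Our methodology.}
For hardness, we keep several ideas of~\cite{Z}: a chain with the highest threshold at the top and the lowest in the middle, a conditional Markov bound, a quadratic term that synchronizes the chains, and the encoding of a bit by exchanging two outcomes. We make two changes. First, we tune the thresholds so that the exchangeable outcomes occur in an optimal scheme for the plain utility $|S|^2$. Second, we encode the hard problem in a bonus that is \emph{identically zero} on negative instances. Consequently, we never have to describe all the optimal schemes, nor to bound what the sender could gain by departing from them.

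For tractability, we keep from~\cite{Z} the grid of thresholds, the labels consisting of a posterior and a count, the martingale constraint on these labels, and the sampling of labels from the top down. Our change is to make the hierarchy a binary tree by adding dummy receivers. The joint distribution of the labels of a node and its children then has polynomial size, and these distributions can serve directly as the LP variables.

\subsection{Related Work}
Bayesian persuasion is due to Kamenica and Gentzkow~\cite{KG}, and the private model with binary actions was developed in~\cite{AB,BB}. Brooks, Frankel, and Kamenica~\cite{BFK} showed that on forests, distributions of beliefs that are ordered in the sense of Blackwell~\cite{Bl} can be induced by nested signals. Algorithms for hierarchies with additive objectives appear in~\cite{CGX,BTXZ}; the latter paper already uses an LP over discretized posteriors. Our reduction exploits the freedom in coupling different chains, and hardness results for optimization over couplings in other settings appear in~\cite{ABA}.

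We use two familiar devices. One is that any set function becomes supermodular after adding a large enough strictly supermodular function; see~\cite{NB,IB} for the submodular form. The other is that consistent local distributions on a tree glue together into a joint distribution~\cite{WJ}. It is closely related to the compact LP formulations of dynamic programs in~\cite{MRC}.

\subsection{Paper Outline}
Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:super} treats supermodular utilities, and Section~\ref{sec:sym} treats symmetric ones. Section~\ref{sec:conclusion} mentions remaining questions.

\section{Preliminaries}
\label{sec:prelim}
We work in the model of~\cite{Z}. There is one sender (she), and there are $n$ receivers (each he). The \emph{state} $\omega\in\{0,1\}$ equals $1$ with probability $\mu\in(0,1)$.

\paragraph{Hierarchies and signals.}
The \emph{communication hierarchy} is a rooted forest $G$ on $[n]=\{1,\ldots,n\}$, with edges directed from parents to children. Let $D_i$ consist of $i$ and his descendants. A \emph{signaling scheme} specifies the joint distribution of signals $s_1,\ldots,s_n$ conditional on each state. Receiver $i$ observes $\sigma_i:=(s_j)_{j\in D_i}$ and forms the \emph{posterior} $p_i:=\E[\omega\mid\sigma_i]$. The tower property gives
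\begin{equation}
\label{eq:tower}
\E[p_i]=\mu,\qquad\text{and}\qquad \E[p_i\mid\sigma_j]=p_j\quad\text{for all } j\in D_i .
\end{equation}

\paragraph{Actions.}
Receiver $i$ has a \emph{threshold} $t_i\in(0,1]$. His action is $a_i=1$ (he \emph{adopts}) if $p_i\ge t_i$, and $a_i=0$ otherwise. In~\cite{Z} the thresholds are derived from the receivers' utilities, and every threshold arises in this way: take the utility $a_i(\omega-t_i)$. Let $S:=\{i:a_i=1\}$.

\paragraph{The sender's problem.}
The sender's utility is a monotone function $u:2^{[n]}\to\mathbb{R}_{\ge0}$, given by a value oracle. All numerical data are rational. The \emph{value} of a scheme is $\E[u(S)]$, and $V^*$ is the supremum of the values of all schemes. The utility is \emph{symmetric} if it depends only on $|S|$. It is \emph{supermodular} if all its second differences
\[
u(A\cup\{i,j\})-u(A\cup\{i\})-u(A\cup\{j\})+u(A),\qquad i\ne j,\quad i,j\notin A,
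\]
are nonnegative. An estimate of $V^*$ has \emph{relative error} $\epsilon$ if it lies in $[(1-\epsilon)V^*,(1+\epsilon)V^*]$. An FPTAS finds such an estimate in time polynomial in the input size and $1/\epsilon$. A PTAS does so in polynomial time for each fixed $\epsilon>0$.

\section{The Supermodular Case}
\label{sec:super}

\subsection{Hardness on Chains of Three Receivers}
In this subsection, we prove the main negative result of~\cite{Z}.

\begin{theorem}
\label{thm:hard}
If $P\ne NP$, then $V^*$ has no FPTAS for monotone supermodular utilities. This remains true when every component of $G$ is a chain of three receivers.
\end{theorem}

The idea is that $|S|^2$ stays monotone and supermodular when an arbitrary $\{0,1\}$-valued bonus is added to it. We find the optimal value for $|S|^2$, and we show that the sender can attain it while making the actions of the top receivers spell, with probability at least $1/19$, any string she likes. The bonus is paid when this string satisfies a given formula.

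\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from satisfiability~\cite{C}. Let $\varphi:\{0,1\}^k\to\{0,1\}$ be given by a Boolean formula.

\paragraph{Step 1: The instance.}
For each $v\in[k]$, create a chain $v_1\to v_2\to v_3$ with root $v_1$, and set
\[
t_{v_1}=\frac12,\qquad t_{v_2}=\frac1{16},\qquad t_{v_3}=\frac13,\qquad \mu=\frac2{19}.
\]
Given $S$, let $X_v:=|S\cap\{v_1,v_2,v_3\}|$, let $x_v:=\I_{v_1\in S}$, and let $x:=(x_1,\ldots,x_k)$. Define
\[
u(S):=|S|^2+\varphi(x).
\]
Adding a receiver raises $|S|^2$ by at least $1$ and lowers $\varphi(x)$ by at most $1$, so $u$ is monotone. The second differences of $|S|^2$ equal $2$ and those of $\varphi(x)$ are at least $-2$, so $u$ is supermodular. Queries to $u$ can be answered in polynomial time.

\paragraph{Step 2: If $\varphi$ is unsatisfiable, then $V^*\le 44k^2/19$.}
Fix any scheme and any chain $v$. Condition on $\sigma_{v_3}$, and write $q:=p_{v_3}$. By~\eqref{eq:tower} and Markov's inequality, $v_1$ adopts with conditional probability at most $2q$, and $v_2$ adopts with conditional probability at most $16q$.
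\begin{itemize}
\item If $q<1/3$, then $X_v^2=(a_{v_1}+a_{v_2})^2\le 3a_{v_1}+a_{v_2}$, whose conditional mean is at most $6q+16q=22q$.
\item If $q\ge1/3$, then $X_v^2\le(a_{v_1}+2)^2=5a_{v_1}+4$, whose conditional mean is at most $10q+4\le22q$.
\end{itemize}
Averaging over $\sigma_{v_3}$, we conclude that every scheme satisfies
\begin{equation}
\label{eq:chain}
\E[X_v^2]\le22\mu=\frac{44}{19}.
\end{equation}
If $\varphi$ is unsatisfiable, then $u(S)=(\sum_v X_v)^2\le k\sum_v X_v^2$, and the claimed bound follows.

\paragraph{Step 3: If $\varphi$ is satisfiable, then $V^*\ge(44k^2+1)/19$.}
Draw one of $19$ equally likely tickets, and let it determine the state and the signals in a chain as follows. (Equivalently, the sender draws a uniform ticket among those that match the state.)
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
ticket & $1$ & $2$ & $3$ & $4$ & $5$ & $6,\ldots,19$\\ \hline
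$\omega$ & $1$ & $1$ & $0$ & $0$ & $0$ & $0$\\ \hline
$s_{v_1}$ & $1$ & $1$ & $1$ & $1$ & $0$ & $0$\\
$s_{v_2}$ & $1$ & $1$ & $1$ & $1$ & $1$ & $1$\\
$s_{v_3}$ & $1$ & $0$ & $1$ & $0$ & $1$ & $0$\\ \hline
\end{tabular}
\end{center}
Every receiver's action equals his own signal. Indeed, the posterior of $v_3$ is $1/3$ when $s_{v_3}=1$, and $1/16$ otherwise. Receiver $v_2$ has the same posterior, so he always adopts. When $s_{v_1}=1$, receiver $v_1$ learns exactly that the ticket is in $\{1,3\}$, or exactly that it is in $\{2,4\}$, so his posterior is $1/2$. When $s_{v_1}=0$, his posterior is $0$.

For $\xi\in\{0,1\}^k$, let $\Sigma^\xi$ be the scheme that uses one common ticket for all the chains, but exchanges columns $4$ and $5$ in each chain $v$ with $\xi_v=0$. Both columns have $\omega=0$, so the exchange preserves the joint distribution of the state and the signals of that chain. Hence actions still equal signals. Both columns have two adopters, so under $\Sigma^\xi$,
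\begin{equation}
\label{eq:tight}
X_1=\cdots=X_k\qquad\text{and}\qquad \E[X_v^2]=\frac{9+4+9+4+4+14}{19}=\frac{44}{19}.
\end{equation}
Thus $\E[|S|^2]=44k^2/19$. On ticket $4$ we have $x=\xi$. If $\varphi(\xi)=1$, the bonus therefore adds at least $1/19$.

\medskip
Finally, run the supposed FPTAS with $\epsilon=1/(100k^2)$. Its output is at most $(44k^2+0.44)/19$ if $\varphi$ is unsatisfiable, and at least $(44k^2+0.55)/19$ otherwise. This decides satisfiability in polynomial time.
\end{proof}

\begin{remark}
\label{rem:oracle}
On these instances, a deterministic algorithm that sees $u$ only through the oracle and achieves relative error $1/(100k^2)$ needs $2^k=2^{n/3}$ queries in the worst case, regardless of whether $P=NP$. This is the usual hidden-set argument (cf.~\cite{JK}). If the algorithm makes fewer queries when $\varphi\equiv0$, then some string $\xi$ differs from the vector $x$ of every queried set. The algorithm then gives the same output when $\varphi$ is the indicator of $\xi$, and this output cannot be correct in both cases.
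\end{remark}

\subsection{A Constant Gap for Quadratic Utilities}
Although its statement does not require this, the hardness theorem of~\cite{Z} is proved there with utilities that are quadratic polynomials in the actions. In this subsection, which is not needed for either main theorem, we show that our chains also handle such utilities, and with a constant gap. We use the following consequence of the $(19/20+\epsilon)$-hardness of set splitting on satisfiable instances.

\begin{fact}[Guruswami~\cite{G}]
\label{fact:split}
Given a nonempty family of $3$-element subsets of a finite set, it is NP-hard to distinguish between the following cases: (yes) some $2$-coloring of the elements leaves no triple monochromatic; (no) every $2$-coloring leaves at least a $1/40$ fraction of the triples monochromatic.
\end{fact}

\begin{proposition}
\label{pro:ptas}
Estimating $V^*$ with relative error $10^{-6}$ is NP-hard, even when every component of $G$ is a chain of three receivers and $u$ is a monotone supermodular function given as an explicit quadratic polynomial in the actions. In particular, these instances have no PTAS unless $P=NP$.
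\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pro:ptas}]
Suppose that there are $m$ triples. Use the prior and the chains of Theorem~\ref{thm:hard}, with one chain for each element and two extra chains $\alpha,\beta$. For each triple $e$, define
\[
\ell_e:=\sum_{v\in e}x_v-x_\alpha-x_\beta,\qquad
h_e:=(x_\alpha-x_\beta)^2-20\,\ell_e(\ell_e-1),\qquad
u_e:=121\Big(\sum_{v\in e\cup\{\alpha,\beta\}}X_v\Big)^2+h_e,
\]
and let $u:=\sum_e u_e$. Since $\ell_e\in\{-2,\ldots,3\}$, we have $0\le\ell_e(\ell_e-1)\le6$ and $-120\le h_e\le1$.\footnote{The bound $\ell_e(\ell_e-1)\ge0$ is the pentagonal inequality for cuts; see~\cite{DL}.} The function $u_e$ depends on $15$ receivers. On these, its increments are at least $121-121=0$, and its second differences are at least $242-242=0$. Also $u_e(\emptyset)=0$. So $u$ is nonnegative, monotone, and supermodular.

If $x_\alpha=x_\beta$, then $h_e\le0$, with equality when all the coordinates of $x$ agree. If $x_\alpha\ne x_\beta$, then $h_e=-39$ when $x$ is constant on $e$, and $h_e=1$ otherwise.

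In the no case, it follows that $\sum_e h_e\le0$ for every $x$. The Cauchy--Schwarz inequality and~\eqref{eq:chain} then give $V^*\le121\cdot25\cdot44\,m/19=133100\,m/19$.

In the yes case, extend a coloring without monochromatic triples to a string $\xi$ with $\xi_\alpha\ne\xi_\beta$, and use $\Sigma^\xi$. The vector $x$ equals $\xi$ on ticket $4$ and the complement of $\xi$ on ticket $5$, and all its coordinates agree on every other ticket. Hence $\E[h_e]=2/19$ for each $e$, and~\eqref{eq:tight} gives $V^*\ge133102\,m/19$. A relative error of $10^{-6}$ separates the two cases, and Fact~\ref{fact:split} applies.
\end{proof}

\section{The Symmetric Case}
\label{sec:sym}
In this section, we prove the main positive result of~\cite{Z}.

\begin{theorem}
\label{thm:sym}
Let $G$ be any forest, and let $u(S)=f(|S|)$ for a nondecreasing $f:\{0,\ldots,n\}\to\mathbb{Q}_{\ge0}$. Then $V^*$ is the optimum of an explicit LP of polynomial size. Consequently, $V^*$ and a succinct description of an optimal scheme, from which signals can be sampled efficiently, are computable in weakly polynomial time.
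\end{theorem}

Each receiver will be told his posterior and the number of adopters in his subtree. Once the tree is binary and the posteriors lie on a small grid, the signals of a node and its children have only polynomially many joint values. The grid is that of~\cite[Lemma~3]{Z}. Step~2 below proves that it suffices by the same top-down refinement, with each split carried out by adding noise to a single bit.

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $\Theta:=\{0,t_1,\ldots,t_n,1\}$.

\paragraph{Step 1: Making the hierarchy a binary tree.}
A \emph{dummy} is a receiver with threshold $+\infty$, who never adopts. Place a dummy $r$ above all the roots of $G$. As long as some node has more than two children, insert a new dummy between that node and two of its children. The result is a tree with at most $2n+1$ nodes, each having at most two children.

This does not change $V^*$. In one direction, send blank signals to the dummies. In the other, append each dummy's signal to that of his closest non-dummy ancestor, or discard it if there is none. Both conversions preserve what every original receiver observes.

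\paragraph{Step 2: Moving the posteriors to the grid.}
We claim that any scheme can be changed, without lowering its value, so that $p_r=\omega$ and all the posteriors lie in $\Theta$.

First replace each signal $s_i$ by the action $a_i$, so that there are finitely many signals. The new observation of $i$ is a function of the old one and includes $a_i$. When $a_i=1$, his new posterior is thus an average of old posteriors that are at least $t_i$, so $S$ can only grow. Next, reveal the state to $r$, which affects nobody else.

Now process the other nodes from the top down. Let $j$ be the current node and $i$ his parent, so that $p_i\in\Theta$ already. For each value of $\sigma_j$ at which $q:=p_j$ lies strictly between consecutive points $\tau<\tau'$ of $\Theta$, condition on that value and do the following.

The posterior $p_i$ has mean $q$ by~\eqref{eq:tower}, and it avoids $(\tau,\tau')$. So the bit $B:=\I_{p_i\ge\tau'}$ is not constant, and $Y:=\E[\omega\mid B]=\E[p_i\mid B]$ takes two values, $y\le\tau$ and $y'\ge\tau'$. Consider the two-step martingale that moves from $q$ to a point of $\{\tau,\tau'\}$, and from there to a point of $\{y,y'\}$. Its endpoint is distributed as $Y$, because a distribution on $\{y,y'\}$ is determined by its mean. Using fresh randomness, draw $Q$ from the conditional distribution of the intermediate point given that the endpoint equals $Y$. Then $Q\in\{\tau,\tau'\}$ and
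\[
\E[\omega\mid Q]=\E[Y\mid Q]=Q .
\]
Append $Q$ to the signal of $j$, whose posterior thereby becomes $Q$. If $j$ adopted before, then $t_j\le\tau$, so he still adopts. His ancestors already know $\sigma_j$ and $B$, so they learn nothing more about $\omega$, and no other node sees $Q$. Thus all the other posteriors are unchanged, and the claim follows.

\paragraph{Step 3: The linear program.}
A \emph{label} is an element of $Z:=\Theta\times\{0,\ldots,n\}$, and we write $z_i=(q_i,c_i)$ for the label of node $i$. For each node $i$, the LP chooses a probability distribution $\pi_i$ over the tuples of labels of $i$ and his children. It maximizes $\E_{\pi_r}[f(c_r)]$ subject to
\begin{align}
&\Pr\nolimits_{\pi_r}[q_r=1]=\mu,\qquad \Pr\nolimits_{\pi_r}[q_r=0]=1-\mu, \label{c:root}\\
&\Pr\nolimits_{\pi_i}\Big[c_i=\I_{q_i\ge t_i}+\sum_{j\text{ child of }i}c_j\Big]=1 &&\text{for each node } i,\label{c:count}\\
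&\Pr\nolimits_{\pi_i}[z_j=z]=\Pr\nolimits_{\pi_j}[z_j=z] &&\text{for each edge }(i,j)\text{ and }z\in Z,\label{c:glue}\\
&\E_{\pi_i}\big[(q_i-q_j)\,\I_{z_j=z}\big]=0 &&\text{for each edge }(i,j)\text{ and }z\in Z.\label{c:mart}
\end{align}
The objective and the constraints are linear in the entries of the $\pi_i$, of which there are at most $(2n+1)|Z|^3=O(n^7)$. The LP can be written down after $n+1$ oracle queries, and it can be solved in weakly polynomial time~\cite{S}.

\paragraph{Step 4: The optimum is $V^*$.}
Take a scheme as in Step~2. Set $z_i:=(p_i,|S\cap D_i|)$, and let $\pi_i$ be the joint distribution of the labels of $i$ and his children. Constraints~\eqref{c:root}--\eqref{c:glue} are immediate. Constraint~\eqref{c:mart} follows from~\eqref{eq:tower}, since $z_j$ is a function of $\sigma_j$. As $c_r=|S|$, the objective equals the value of the scheme. So the optimum is at least $V^*$.

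Conversely, take a feasible solution. Given $\omega$, draw $z_r$ according to $\pi_r$ conditioned on $q_r=\omega$. Moving down the tree, draw the labels of the children of each node $i$ jointly from $\pi_i$ conditioned on $z_i$, using fresh randomness. By~\eqref{c:root},~\eqref{c:glue}, and induction, the labels of $i$ and his children have distribution $\pi_i$. Send $s_i:=z_i$ to every node $i$.

Given $z_i$, the labels below $i$ are independent of $\omega$, so $p_i=\E[\omega\mid z_i]$ for every $i$. In particular, $p_r=q_r$. If $p_i=q_i$ and $j$ is a child of $i$, then
\[
p_j=\E[\omega\mid z_j]=\E[p_i\mid z_j]=\E[q_i\mid z_j]=q_j ,
\]
where the second equality holds because $i$ observes $z_j$, and the last is~\eqref{c:mart}. Hence $p_i=q_i$ at every node, and~\eqref{c:count} gives $c_r=|S|$. The value of this scheme is therefore the objective value of the solution, so the optimum is at most $V^*$.

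Applied to an optimal solution, this sampling procedure, followed by the conversion of Step~1, is the required description of an optimal scheme.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusion}
The two proofs show how little separates the easy instances from the hard ones in this model. The utility $|S|^2$ is tractable on every forest, whereas adding a $\{0,1\}$-valued term to it makes the problem NP-hard on chains of three receivers. For monotone supermodular utilities on such chains, \cite[Proposition~8]{Z} guarantees a third of the optimal value, and Proposition~\ref{pro:ptas} excludes ratios very close to $1$ unless $P=NP$. We have not tried to optimize the latter constant, and the best achievable ratio remains to be determined.

\end{document}
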